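# Sampling and discarding with arbitrary removal: the large-sample limit of the worst case in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex chance-constrained program in $d$ variables can be approximated by sampling $N$ constraints and discarding $k$ of them. For any removal rule whose discarded constraints end up violated, Campi and Garatti bounded the probability that the solution has violation above $\epsilon$ by an explicit quantity $\Lambda$. They left the true worst-case value open.

We determine this value up to $o(1)$ as $N\to\infty$, for every fixed $d\ge2$ and $\epsilon\in(0,1)$, assuming that sampled programs have unique solutions. It is $F_\epsilon(u)$ with $u=\kappa\Lambda/((d-1)\ln N)$. Here $\kappa$ is an explicit constant, and $F_\epsilon$ is given by a variational formula that does not involve $d$. We have $F_\epsilon(u)\sim u\ln(1/u)$ as $u\to0$, and $F_\epsilon(u)\to1-2\sqrt u\,K_1(2\sqrt u)$ as $\epsilon\to0$.

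Thus, for fixed confidence $1-\beta$ and large $N$, the condition $\Lambda\le\beta$ can be relaxed by a factor proportional to $\ln N$, whose best constant we identify. The discarded constraints need not be violated. The results are asymptotic and come with no rate of convergence.

**Keywords:** Chance-constrained optimization, Scenario approach, Constraint removal, Extreme values.

## 1 Introduction

Let $\mathcal X$ and $\mathcal X_\delta$, $\delta\in\Delta$, be closed convex subsets of $\mathbb R^d$, and let $\mathbb P$ be a probability on $\Delta$. The violation of a point is $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$, and the chance-constrained program is
$$\min_{x\in\mathcal X}c^Tx\quad\text{subject to: }V(x)\le\epsilon .$$

The sampling-and-discarding method draws $N$ independent constraints, removes $k$ of them, and computes the solution $x^*$ under the others. Suppose that sampled programs have unique solutions and feasible sets with nonempty interior, and that $x^*$ almost surely violates all the removed constraints. Theorem 1 of Campi and Garatti [1] then states that, whatever the removal rule,
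$$\mathbb P^N\{V(x^*)>\epsilon\}\le\Lambda_N(k):=\binom{k+d-1}{k}\sum_{i=0}^{k+d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.\tag{1}$$
They also show that the worst case is at least the sum in (1) without its prefactor, and they note that the exact value is unknown [1, Sections 3.2 and 4.2].

### 1.1 Objectives of this paper

We find the limit of the worst case when $d\ge2$ and $\epsilon$ are fixed and $N\to\infty$. For feasibility, the consequence is the following.

> For each $\beta\in(0,1)$ there is a critical constant $a^*=a^*(d,\epsilon,\beta)>0$. If $a<a^*$ and $N$ is large enough, the condition $\Lambda_N(k)\le a\ln N$ guarantees $V(x^*)\le\epsilon$ with probability at least $1-\beta$, for every convex problem with unique solutions and every removal rule. If $a>a^*$, this statement is false for all large $N$.

Feasibility is therefore guaranteed in a range where the right-hand side of (1) tends to infinity.

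### 1.2 Related literature

The case $k=0$ is treated in [2, 3], and a bound of the form (1) also appears in [4]. Later improvements use extra information. The prefactor disappears for a particular cascaded removal scheme [5, 7]. The observed number of support constraints is used in [6], and optimal and sequential discarding are studied in [8]. Expected numbers of violators after removal are bounded in [9]. For unrestricted removal, the recent account [7, Section 7] still refers to the bounds of [1, 4].

Several of our tools are known:

- the count of bases by level [10, 11] and their parent relation [12];
- the polynomial argument in Lemma 3, which follows the treatment of shellings in [13] and the triangular criterion of [14];
- the removal of degeneracy by perturbation and padding [3, 7];
- the use of a small net [15].

Barrier arguments and randomly shifted extreme-value laws come from the theory of branching Brownian motion [16, 17]. A general convex problem has no branching structure, however. Our main new tool, Lemma 4, shows that the number of solutions surviving the barriers is still at most its value in a tree.

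### 1.3 Structure of the paper

Section 2 states the results and Section 3 discusses them. All proofs are in Section 4.

## 2 Arbitrary removal: feasibility results

As in [1], the events under consideration are assumed measurable.

**Assumption 1** *For every nonempty finite set $G$ of constraints, the problem of minimizing $c^Tx$ over $\mathcal X$ subject to $G$ has exactly one solution $x_G$.* □

**Definition 1** *Let $0\le k\le N-d$. A removal algorithm is any rule that deletes at most $k$ of the $N$ sampled constraints. We write $\Psi_N(k)$ for the supremum of $\mathbb P^N\{V(x^*)>\epsilon\}$ over all such algorithms and all problems in $\mathbb R^d$ satisfying Assumption 1. We write $\Psi_N^\circ(k)\le\Psi_N(k)$ for the supremum under the stronger hypotheses of (1).* □

Put $q=\epsilon/(1-\epsilon)$ and
$$b_i=\frac{iq}{d-1+iq},\qquad \omega=\operatorname{vol}\{0\le t_1\le\dots\le t_{d-2}:\ t_i\le b_i\ \forall i\},\qquad \kappa=\frac{(d-1)!\,q\,\omega}{\epsilon^{d-1}},$$
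with $\omega=1$ when $d=2$. Let $W$ be a standard Brownian motion, and let $\mathcal E(\theta)=\exp(\int\theta\,dW-\frac12\int\theta^2)$.

**Definition 2** *A profile consists of numbers $0=s_0<s_1<\dots<s_m$ and step functions $\theta_1,\dots,\theta_m:[0,\infty)\to[-q,1]$ of bounded support, with $\theta_i=1$ on $[0,s_i)$. For $u>0$, set*
$$F_\epsilon(u)=\sup_{\text{profiles}}\mathrm E\Big[1-\exp\Big(-\frac u2\sum_{i=1}^m(s_i-s_{i-1})\,\mathcal E(\theta_i)\Big)\Big].\tag{2}$$
□

**Theorem 1** *Fix $d\ge2$ and $\epsilon\in(0,1)$, and let $u_N(k)=\kappa\Lambda_N(k)/((d-1)\ln N)$. Then*
$$\lim_{N\to\infty}\ \max_{0\le k\le N-d}\big|\Psi_N(k)-F_\epsilon(u_N(k))\big|=0 .$$
*If $u_N(k_N)\to u\in(0,\infty)$, then $\Psi_N^\circ(k_N)$ also tends to $F_\epsilon(u)$.* □

The next theorem describes $F_\epsilon$. In it, $K_1$ is the modified Bessel function of the second kind.

**Theorem 2** *The function $F_\epsilon$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$. With $F_0(u)=1-2\sqrt u\,K_1(2\sqrt u)$:*

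*(i) $F_\epsilon(u)\ge F_0(u)$;*

*(ii) $F_\epsilon(u)\le u\ln(e/u)$ for $u\le1$;*

*(iii) $F_\epsilon(u)\to F_0(u)$ as $\epsilon\to0$.* □

## 3 Remarks on Theorem 1

### 3.1 The best feasibility condition

Let $u_\beta=F_\epsilon^{-1}(\beta)$. The critical constant of Section 1.1 is $a^*=(d-1)u_\beta/\kappa$. In particular, if $u\le1$ and $u\ln(e/u)<\beta$, then for all large $N$ the explicit condition
$$\Lambda_N(k)\le\frac{(d-1)u}{\kappa}\ln N$$
can replace $\Lambda_N(k)\le\beta$. Since $F_0(u)\sim u\ln(1/u)$ as $u\to0$, little is lost by this choice at high confidence. At $u=10^{-11}$, bounds (i) and (ii) differ by less than $5\%$.

For $d=2$ we have $\kappa=1/(1-\epsilon)$, and for $d=3$ we have $\kappa=2/((1-\epsilon)(2-\epsilon))$. For every $d$, $\kappa\to1$ as $\epsilon\to0$, because $\{0\le t_1\le\dots\le t_n:t_i\le i\}$ has volume $(n+1)^{n-1}/n!$ [18].

### 3.2 The largest admissible $k$

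Write $k=\epsilon N-z\sqrt{N\epsilon(1-\epsilon)}$. By Theorem 1 and (3) below, the largest $k$ with $\Psi_N(k)\le\beta$ satisfies
$$z^2=2(d-1)\ln N-3\ln\ln N+2\ln\frac{q\,\omega}{2\sqrt\pi\,(d-1)^{3/2}u_\beta}+o(1).$$
Bound (1) gives $-\ln\ln N$ in place of $-3\ln\ln N$. The number of additional constraints that may be discarded is thus of order $\sqrt{N/\ln N}\,\ln\ln N$.

### 3.3 Scope

Some errors in our proof decay only as small powers of $1/\ln N$, and we give no explicit threshold for $N$. For numerical certification at a given sample size, (1) remains the appropriate tool.

## 4 Proofs

### 4.1 Preliminaries

In Sections 4.1–4.4, $k=k_N$ and $u_N(k)\to u\in(0,\infty)$. With $z$ as in Section 3.2, put
$$L=\ln N,\qquad h=q/z^2,\qquad \rho(a)=\frac{a}{q(1-a)},$$
so that $\rho(b_i)=i/(d-1)$. The standard Gaussian tail is $\bar\Phi$, and $c_0$ denotes a positive constant. "With high probability" means with probability $1-o(1)$, uniformly in the problem and the algorithm.

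Besides the usual exponential inequalities, we use three facts.

- **(T1)** Let $S$ be a standardized sum of independent Bernoulli variables whose total variance is at least $N/L$. Then $\Pr\{\pm S\ge x\}\sim\bar\Phi(x)$ uniformly for $0\le x\le L$ (Cramér's theorem [19, Chapter VIII]).
- **(T2)** Let $S$ be a sum of at most $N$ independent centered terms. Suppose that each is bounded by $N^{-1/2}L^{O(1)}$, or is a centered standard exponential times a coefficient of that size. Then $\mathrm Ee^S=\exp(\frac12\operatorname{Var}S+o(1))$, by Taylor's formula.
- **(T3)** Consider a normalized sum of $n$ i.i.d. centered vectors in $\mathbb R^p$, with coordinates of unit variance bounded by a constant. Its probability of lying in any rectangle differs by $O((\ln^7(pn)/n)^{1/6})$ from that of the Gaussian vector with the same covariance [20, Proposition 2.1].

By (T1) and the monotonicity of $\Lambda_N$ in $k$, we have $z^2\sim2(d-1)L$ and $\Lambda_N(k)\sim(\epsilon N)^{d-1}\bar\Phi(z)/(d-1)!$. Hence
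$$\omega hN^{d-1}\bar\Phi(z)\to u/2,\qquad N^{d-1}e^{-z^2/2}=L^{O(1)}.\tag{3}$$

Given $N$ independent draws from a law $\mu$, and an event $T$, define the standardized deficit
$$Z(T)=\frac{N\mu(T)-\#\{\text{draws in }T\}}{\sqrt{N\mu(T)(1-\mu(T))}}.$$

**Lemma 1** *(a) If the indicators of $T$ and $U$ have correlation $\varrho>0$, and $0\le x<\varrho y$, then*
$$\Pr\{Z(U)\le x\mid Z(T)\ge y\}\le e^{-(1-\mu(U))(\varrho y-x)^2/2}.$$

*(b) Let $Q_1,\dots,Q_J$ be disjoint blocks with $\mu(Q_r)\sim t_rh$, where $J$ and the $t_r>0$ are fixed. Let $\mu(T)\to\epsilon$ and $\theta_r=(\mu(T|Q_r)-\epsilon)/(1-\epsilon)$. Condition on which block, if any, contains each of the first $n\sim N$ draws. Let $n_r$ be the resulting counts, and $g_r=(n\mu(Q_r)-n_r)/\sqrt{n\mu(Q_r)}$. If $y=z+o(1/z)$, then, uniformly for bounded $g$, the conditional probability of $Z(T)\ge y$ is*
$$(1+o(1))\,\bar\Phi(z)\exp\sum_r\big(\theta_r\sqrt{t_r}\,g_r-\tfrac12\theta_r^2t_r\big).$$

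**Proof:** (a) Given which draws lie in $T$, the count in $U$ is a sum of independent Bernoulli variables, and $Z(U)$ has conditional mean $\varrho Z(T)$. Such a sum with mean $m$ reaches $a>m$ with probability at most $e^{-(a-m)^2/(2a)}$. Here $a\le N\mu(U)$.

(b) Put $v=\mu(T)$ and $\phi_r=\mu(T|Q_r)$, where $Q_0$ is the complement of the blocks, so that $\phi_0=v+O(h)$. Conditionally, the count in $T$ is a sum of independent Bernoulli variables. Its mean and variance are
$$Nv-\sum_{r\ge1}(\phi_r-\phi_0)g_r\sqrt{n\mu(Q_r)},\qquad Nv(1-v)-n\sum_{r\ge0}\mu(Q_r)(\phi_r-v)^2+O(\sqrt N).$$
So $Z(T)$ has mean $(\sum\theta_r\sqrt{t_r}g_r+o(1))/z$ and variance $1-(\sum\theta_r^2t_r+o(1))/z^2$. Apply (T1). □

### 4.2 Ordered systems

Let $H=\{1,\dots,M\}$, and call its $d$-subsets *bases*. An *ordered system* is a linear order $\prec$ on the bases, together with sets $T_B\subseteq H\setminus B$, such that for $B\subseteq G\subseteq H$,
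$$B\text{ is the first basis in }G\iff G\cap T_B=\emptyset.\tag{4}$$
We call $|T_B|$ the *level* of $B$. Taking $G=B\cup B'$ gives
$$B'\prec B\implies B'\cap T_B\ne\emptyset.\tag{5}$$

**Lemma 2** *Any $M$ constraints of a problem satisfying Assumption 1 carry an ordered system with this property: if $B$ is the first basis in $G$, then $T_B$ contains every constraint violated by $x_G$.*

**Proof:** Replace the objective by $c^Tx+\alpha\|x\|^2$ and constraint $g$ by $\operatorname{dist}(x,\mathcal X_g)\le r_g$, where $\alpha,r_g>0$. The new solutions $x'_G$ tend to $x_G$ as $\alpha,r_g\to0$. Otherwise, points at a fixed distance from $x_G$ on the segments $[x_G,x'_G]$ would accumulate at a second solution of the original problem. For a small perturbation, therefore, $x_G'$ violates every constraint that $x_G$ violates.

If $g\notin G$, then $x'_G$ does not depend on $r_g$. So we may choose the radii such that no $g\notin G$ is active at $x'_G$, for any $G$. By Helly's theorem, $x_G'$ is the solution for some subset of at most $d$ constraints of $G$ [2]. Inactive constraints can be dropped, by convexity. Hence the bases in $G$ with the largest optimal value are exactly those containing the active set of $x'_G$.

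Order the bases by decreasing optimal value, breaking ties lexicographically. Let $T_B$ consist of the $g$ for which $B$ is not first in $B\cup\{g\}$. This includes every $g$ violated by $x'_B$, and the forward implication of (4) is clear.

Conversely, let $G\cap T_B=\emptyset$. Then $x'_G=x'_B$, and each element of $G\setminus B$ has a larger index than every inactive element of $B$. So $B$ is first in $G$. □

Choose linear forms $\ell_g$, $g\in H$, in variables $X_1,\dots,X_d$, such that any $d$ of the $\ell_g$ and $X_i$ are linearly independent. Put $p_T=\prod_{g\in T}\ell_g$.

**Lemma 3** *In an ordered system, let $0\le j\le M-d$.*

*(a) There are $\binom{j+d-1}{d-1}$ bases of level $j$.*

*(b) If $B\subseteq R\subseteq H$ and $T_B\cap R\neq\emptyset$, there is a basis $B'\subseteq R$, the parent of $B$, such that $T_{B'}\cap R$ is $T_B\cap R$ with one element deleted.*

*(c) The $p_{T_B}$ with $|T_B|=j$ form a linear basis of the forms of degree $j$. In this basis, a multiple of $p_{T_{B'}}$ involves only $B\succeq B'$.*

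**Proof:** (a) Let $a_j$ count the bases of level $j$. Classifying the sets of size $M-i$ by their first basis gives $\binom Mi=\sum_ja_j\binom{M-d-j}{i-j}$ for $0\le i\le M-d$. This triangular system determines the $a_j$, and the lexicographic order gives the stated values.

(b) For $g\in T_B\cap R$, let $B_g$ be the first basis in $(R\setminus T_B)\cup\{g\}$. It contains $g$. Take $B'$ to be the last of the $B_g$, and apply (4) and (5).

(c) Add generic constants to the $\ell_g$, and denote the resulting products by $\tilde p_T$. Let $y_B$ be the common zero of the $d$ affine functions indexed by $B$. Then $\tilde p_{T_B}(y_B)\ne0$, while $\tilde p_{T_B}(y_{B'})=0$ for $B'\prec B$ by (5). With (a), this shows that the $\tilde p_{T_B}$ with $|T_B|\le j$ are a basis of the polynomials of degree at most $j$.

A multiple of $\tilde p_{T_{B'}}$ vanishes at $y_B$ for all $B\prec B'$, so its expansion involves only $B\succeq B'$. Now take homogeneous parts of degree $j$. □

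**Lemma 4** *Let $T\subseteq H$. Suppose that each $A\subseteq H\setminus T$ with $|A|\le d-2$ is assigned a set $U_A\subseteq H\setminus A$, with $|U_A|\le m_{|A|}$ and*
$$U_{A'}\setminus A\subseteq U_A\quad\text{for }A'\subseteq A.\tag{6}$$
*Then, modulo the ideal generated by the $p_{U_A}$, the form $p_T$ is a combination of monomials $X_1^{k_1}\cdots X_d^{k_d}$ of degree $|T|$ with $k_1+\dots+k_{i+1}<m_i$ for $0\le i\le d-2$.*

**Proof:** Call a set of size $l\le d-2$ *reachable* if it can be listed as $g_1,\dots,g_l$ with $g_1,\dots,g_{l-1}\notin T$ and $g_{r+1}\in U_{\{g_1,\dots,g_r\}}$ for $0\le r<l$. A reachable set is *free* if it avoids $T$, and *blocked* otherwise. Let $\Pi_A=\{\ell_g=0\ \forall g\in A\}$.

If $A'$ is reachable and $A'\not\subseteq A$, its first element outside $A$ lies in $U_A$, by (6). Hence $p_{U_A}$ vanishes on $\Pi_{A'}$. In particular, $p_T$ and all the $p_{U_A}$ vanish on $\Pi_{A'}$ for every blocked $A'$.

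Fix $i\le d-2$, and let $E=\{X_{i+2}=\dots=X_d=0\}$.

*Claim.* Let $f$ be a form on $E$ of degree at least $m_i$ that vanishes on $\Pi_{A'}\cap E$ for all blocked $A'$ with $|A'|\le i$. Then $f$ lies in the ideal generated by the restrictions $p_{U_A}|_E$.

For $l=i,i-1,\dots,0$, we modify $f$ so that it vanishes on $\Pi_A\cap E$ for all free $A$ of size $l$. For such an $A$, the restriction of $f$ to $\Pi_A\cap E$ is divisible by that of $p_{U_A}$:

- If $l=i$, this space is a line on which $p_{U_A}\not\equiv0$, and $\deg f\ge|U_A|$.
- If $l<i$, the forms $\ell_g$, $g\in U_A$, cut distinct hyperplanes in this space. The form $f$ vanishes on each, since $A\cup\{g\}$ is blocked or is free of size $l+1$.

Extend the quotients to forms $f_A$ on $E$, and subtract $\sum_Ap_{U_A}f_A$. This has the desired effect, because $p_{U_A}$ vanishes on the subspaces of the other free sets of size $l$ and of all blocked sets. At $l=0$ the remainder is zero, which proves the claim.

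Now start from $f=p_T$, and treat $i=d-2,\dots,0$ in turn. Throughout, $f$ will vanish on $\Pi_{A'}$ for all blocked $A'$. Write
$$f=\sum_\nu X^\nu f_\nu(X_1,\dots,X_{i+1}),$$
where the $X^\nu$ are monomials in the tail variables $X_{i+2},\dots,X_d$. Consider the nonzero terms with $|\nu|$ minimal.

Let $A'$ be blocked with $|A'|\le i$, and take $y\in\Pi_{A'}\cap E$ and $x\in\Pi_{A'}$. The lowest-order coefficient in $t$ of the identity $f(y+tx)=0$ gives $\sum x^\nu f_\nu(y)=0$, the sum running over these terms. The tail coordinates of $x$ are arbitrary, by general position, so each $f_\nu(y)=0$.

If $\deg f_\nu\ge m_i$, the claim gives $f_\nu=\sum_Ap_{U_A}|_E\,f_{A,\nu}$. Subtracting $\sum_{\nu,A}X^\nu p_{U_A}f_{A,\nu}$ lowers the degree of $f$ in $X_1,\dots,X_{i+1}$. Every new monomial is a multiple of one of these $X^\nu$, so the inequalities already obtained for larger $i$ persist. Repeat until the degree in $X_1,\dots,X_{i+1}$ is below $m_i$. □

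### 4.3 Proof of Theorem 1: upper bound

We show that $\limsup\Psi_N(k)\le F_\epsilon(u)$. Set
$$M=\lceil NL^4\rceil,\quad n=N-\lceil NL^{-2/3}\rceil,\quad\eta=1-\frac nN,\quad w=L^3,\quad\epsilon'=\epsilon-\frac1{L\sqrt N},\quad z'=z-L^{-3/4}.$$
Fix a small $\gamma>0$, and let $\omega_\gamma$ be $\omega$ with each $b_i$ replaced by $b_i+\gamma$.

**Step 1: a finite population.** Draw $M$ independent constraints and apply Lemma 2. Let $\mu$ be the uniform law on $H$, and draw $N$ indices independently from $\mu$. The first $n$ draws form the *first stage*, and $R$ is the set of their values.

Complete the set of all drawn indices at random to a set $\bar R$ of size $N$, and list it in random order. Its constraints are an i.i.d. sample from $\mathbb P$, on which we run the algorithm. Let $B$ be the first basis in the retained set. Then $|T_B\cap\bar R|\le k$.

The point $x^*$ is determined by at most $d$ constraints. Hoeffding's inequality and a union bound over such subsets of $H$ show that, with high probability, $V(x^*)>\epsilon$ implies $\mu(T_B)>\epsilon'$.

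Given the population and the list $\bar R$, the multiplicities $m_g$, $g\in\bar R$, of the draws are exchangeable with sum $N$. Moreover, $\mathrm E\sum(m_g-1)^2=N(N-1)/M\le N/L^4$. So, with high probability, all elements of $B$ are drawn. By Chebyshev's inequality, at most $k+\sqrt N/L$ draws fall in $T_B$ with high probability. Since the draws are in random order and $\eta\to0$, also $B\subseteq R$ with high probability.

It thus suffices to bound, uniformly over ordered systems, the probability of
$$\mathcal F=\{\exists B\subseteq R:\ \mu(T_B)>\epsilon'\text{ and at most }k+\sqrt N/L\text{ draws lie in }T_B\}.$$

**Step 2: classes.** Let $\mathcal B=\{B:\epsilon'-w/N\le\mu(T_B)\le\epsilon'\}$. This family comprises $(1+o(1))wM/N$ levels, so by Lemma 3(a) and (3),
$$|\mathcal B|\,e^{-z^2/2}=L^{O(1)}.\tag{7}$$

Consider all sets $Q$ of the form $T_B$ or $T_B\setminus T_{B'}$. With high probability, the size $|Q\cap R|$, the number of first-stage draws in $Q$, and the number of all draws in $Q$ are each
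$$(1+o(1))N\mu(Q)+O(L^2),\tag{8}$$
simultaneously for all $Q$. This follows from a union bound and Chernoff's inequality, which applies to $|Q\cap R|$ by negative association [21].

By Lemma 3(b) and (8), every $B\in\mathcal B$ with $B\subseteq R$ has a nearest ancestor $B^-$ with $\mu(T_{B^-})<\epsilon'-w/N$. Group these bases into *classes* according to $B^-$. The classes depend only on the first stage.

For any ancestor $B'$ of a basis $B$, the set $T_{B'}\setminus T_B$ misses $R$, so it has measure $O(L^2/N)$. Likewise, one parent step changes $\mu(T_B)$ by $O(L^2/N)$. Hence the sets $T_B$ within a class differ in measure $O(w/N)$. Their standardized deficits, for the first stage or for all draws, differ by $O(N^{-1/3})$.

Let $B$ witness $\mathcal F$. By (8), its line of ancestors spends at least $(1-o(1))w$ consecutive generations in $\mathcal B$ before first dropping below it. Each of these ancestors $B'$ has at most $k+\sqrt N/L+O(L^2)$ draws in $T_{B'}$, so $Z(T_{B'})\ge z-O(1/L)$.

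Call $B\in\mathcal B$ *deficient* if $Z(T_B)\ge z'$. Up to probability $o(1)$, we have shown that
$$\mathcal F\implies\text{some class has at least }(1-\gamma)w\text{ members, all deficient.}\tag{9}$$

**Step 3: barriers.** Fix $S\subseteq H$ with $|S|\le\lceil L^5\rceil$ that meets every set $T_{B'}\setminus T_B$ of measure at least $L^{-3}$, and has at least $d$ elements outside $T_B$ for each $B\in\mathcal B$. A random choice works, by a union bound.

For $B\in\mathcal B$ and $A\subseteq H\setminus T_B$ with $|A|\le d-2$, let $B_A$ be the first basis in $(S\setminus T_B)\cup A$, and put
$$U_A=U_A(B)=\bigcup_{A'\subseteq A}T_{B_{A'}}\setminus A .$$
These sets satisfy (6) and contain $T_{B_A}$. By the choice of $S$, $\mu(U_A\setminus T_B)=O(L^{-3})$. As $B$ and $A$ vary with $|A|=i$, at most $M^i(|S|+d)^{d2^d}=N^iL^{O(1)}$ different sets $U_A$ occur.

Let $\gamma_0=L^{-2/3}$, and $\gamma_i=\gamma$ for $i\ge1$. Call $B$ *admissible* if $|B\cap S|\le1$ and
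$$\mu(U_A)\le b_{|A|}+\gamma_{|A|}\quad\text{for all }A.$$
For admissible $B$ we have $B\not\subseteq S\cup A$, so $B_A\succ B$ by (4).

*With high probability, every deficient basis is admissible.* Indeed, only $N^{d-2}L^{O(1)}$ bases have two elements in $S$, and with high probability none of them is deficient, by (3).

Next put $\zeta_i=z\sqrt{\rho(b_i+\gamma_i/2)}$, so that $\zeta_i^2/2\ge iL+c_0L^{1/3}$. By (T2) and a union bound, with high probability $Z(U_A)\le\zeta_i$ for every $U_A$ with $|A|=i$ and $\mu(U_A)>b_i+\gamma_i$.

For each remaining inadmissible $B$, fix one such $U_A(B)$. Its correlation with $T_B$ is $\varrho\sim\sqrt{\rho(\mu(U_A))}$, so $\varrho z'-\zeta_i\ge c_0L^{1/6}$. By Lemma 1(a), the probability that $B$ is deficient while $Z(U_A)\le\zeta_i$ is at most $e^{-z^2/2-c_0L^{1/3}}$. By (7), these probabilities sum to $o(1)$.

**Step 4: counting admissible bases.** For admissible $B$, define
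$$D_B=\bigcap\{U_\emptyset(B'):B'\succeq B,\ B'\text{ admissible}\}.$$
These sets are nested, with $\mu(D_B)\le\gamma_0$ and $\mu(D_B\setminus T_B)=O(L^{-3})$. We claim that, for every level $j$ and every $a\ge0$,
$$\#\{B\text{ admissible}:|T_B|=j,\ \mu(D_B)\le a\}\le M^{d-1}\big(a\omega_\gamma+O(L^{-4/3})\big).\tag{10}$$

Let $B^*$ be the last basis counted in (10), and put $D=D_{B^*}$. Write $\mathcal L_B$ for the span of the $p_{T_{B'}}$ of degree $j$ with $B'\succ B$. Let $\mathcal P$ be the span of the monomials of degree $j$ with
$$k_1<|D|,\qquad k_1+\dots+k_{i+1}<(b_i+\gamma)M\quad(1\le i\le d-2).$$
Counting partial sums gives $\dim\mathcal P\le a\omega_\gamma M^{d-1}+O(M^{d-2})$.

For each counted $B$, apply Lemma 4 to $T_B$. The multiples of the $p_{U_A}$ that are subtracted lie in $\mathcal L_B$, by Lemma 3(c). Then divide by $p_D$ with respect to $X_1$. This only moves degree from $X_1$ to the other variables, so
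$$p_{T_B}\in\mathcal P+(p_D)_j+\mathcal L_B,$$
where $(p_D)_j$ denotes the multiples of $p_D$ of degree $j$.

The forms $p_{U_\emptyset(B')\setminus D}$, for admissible $B'\succeq B^*$, have no common factor. Take one of them, and a generic combination of all of them after equalizing degrees by powers of $X_d$. This gives two coprime forms, of degrees $e_1,e_2\le\gamma_0M$, in the ideal that they generate. The quotient by these two forms has Hilbert series $(1-t^{e_1})(1-t^{e_2})/(1-t)^d$. Its dimension in degree $j-|D|$ is $O(\gamma_0^2M^{d-1})$, and is zero for $d=2$ and large $N$.

By Lemma 3(c), therefore, $(p_D)_j\subseteq\mathcal P'+\mathcal L_{B^*}$ for a space $\mathcal P'$ of dimension $O(L^{-4/3}M^{d-1})$. So for each counted $B$, the space $\mathcal P+\mathcal P'$ contains an element of $p_{T_B}+\mathcal L_B$. These elements are linearly independent by triangularity, which proves (10).

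**Step 5: truncation.** List $H$ so that every $D_B$ is an initial segment. Cut the list into consecutive blocks $Q_1,Q_2,\dots$ of size $\lceil\gamma hM\rceil$, and let $r(B)$ be the number of whole blocks in $D_B$.

Give each admissible basis the weight $\pi=w^{-1}(N/M)^d\bar\Phi(z)$, and put $u'=(1+\gamma)u\omega_\gamma/\omega$. Summing (10) over levels and using (3), we obtain, for large $N$,
$$\pi\cdot\#\{B\text{ admissible}:r(B)<r\}\le u'r\gamma/2\qquad\text{for all }r\ge1.\tag{11}$$

To bound events that include $B\subseteq R$, we sum over the positions of $d$ draws equal to the elements of $B$. This contributes a factor at most $(N/M)^d$. Prescribing these draws shifts each deficit below by $O(N^{-1/3})$, which affects none of the estimates.

Let $Q^r=Q_1\cup\dots\cup Q_r$, for $r=J,2J,4J,\dots$ with $\mu(Q^r)\le\gamma_0$. By (T2), $Z(Q^r)>\frac12\sqrt{r\gamma}$ has probability at most $2e^{-r\gamma/8}$.

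If $r\le r(B)<2r$, the correlation of $Q^r$ with $T_B$ is $(1+o(1))\sqrt{r\gamma}/z$. By Lemma 1(a) and (11), on the event $Z(Q^r)\le\frac12\sqrt{r\gamma}$ the expected number of such deficient $B\subseteq R$ is $O(wr\gamma e^{-c_0r\gamma})$.

By Markov's inequality, we can thus fix $J$ so that, outside probability $\gamma$, fewer than $\gamma w$ deficient admissible bases in $R$ have $r(B)\ge J$. Let $\mathcal B^*$ be the set of admissible bases with $r(B)<J$. The class in (9) then has at least $(1-2\gamma)w$ members in $\mathcal B^*$.

**Step 6: a Poisson-type bound.** Let $Z_1$ and $Z_2$ be the standardized deficits of the first stage and of the remaining draws, so that $Z=\sqrt{1-\eta}\,Z_1+\sqrt\eta\,Z_2$. A basis $B\in\mathcal B$ is deficient exactly when
$$Z_2(T_B)\ge\tau_B:=\big(z'-\sqrt{1-\eta}\,Z_1(T_B)\big)/\sqrt\eta .$$
Put $\nu=L^{-1/2}$. With high probability, the following statements hold throughout $\mathcal B$.

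1. No deficient $B$ has $Z_2(T_B)>2z\sqrt\eta$.
2. No $B$ has $Z_1(T_B)>z(1+\eta/4)$.
3. No two sets $T_B,T_{B'}$ with correlation below $-\nu$ both have $Z_1\ge z(1-3\eta)$.

To see this, apply (T2) to $z'Z+z\sqrt\eta Z_2$, to $zZ_1$, and to $z(Z_1(T_B)+Z_1(T_{B'}))$. The individual failure probabilities are at most constant multiples of $e^{-z^2(1+\eta)/2}$, $e^{-z^2(1+\eta/2)/2}$ and $e^{-z^2(1+\nu-6\eta)}$, respectively. Now use (7).

Choose a representative $B$ from each class with at least $(1-2\gamma)w$ members in $\mathcal B^*$, and retain it if $\tau_B\le2z\sqrt\eta$. This selection depends only on the first stage. By (9), Step 5 and statement 1, outside probability $\gamma+o(1)$ the event $\mathcal F$ implies that a retained representative is deficient.

Condition on a first stage that satisfies statements 2 and 3 and the first-stage part of (8). The retained representatives then have $z\sqrt\eta/5\le\tau_B\le2z\sqrt\eta$, so $\tau_B$ is of order $L^{1/6}$. Their pairwise correlations are at least $-\nu$.

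By (T3), we may replace $(Z_2(T_B))_B$ by a Gaussian vector $(G_B)_B$, with error $o(1)$. If $G_0$ is an independent standard Gaussian variable, the variables $(G_B+\sqrt\nu G_0)/\sqrt{1+\nu}$ are nonnegatively correlated. By Slepian's inequality [22], the probability that they all lie below given thresholds is at least the product of the individual probabilities. Hence
$$\Pr\{G_B<\tau_B\ \forall B\}\ge\prod_B\Big(1-\bar\Phi\Big(\frac{\tau_B-\sqrt\nu\ln L}{\sqrt{1+\nu}}\Big)\Big)-\bar\Phi(\ln L)\ge e^{-(1+o(1))\sum_B\bar\Phi(\tau_B)}-o(1).$$

Let $Y=w^{-1}\#\{B\in\mathcal B^*:B\subseteq R,\ B\text{ deficient}\}$. Within a class, $\tau_B$ varies by $O(N^{-1/4})$. So (T1) gives, for the sum over retained representatives,
$$\sum_B\bar\Phi(\tau_B)\le\frac{1+o(1)}{1-2\gamma}\,\mathrm E[Y\mid\text{first stage}].$$
Let $\mathcal G$ record which of $Q_1,\dots,Q_J$, if any, contains each first-stage draw. Jensen's inequality yields
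$$\Pr\mathcal F\le\mathrm E\Big[1-\exp\Big(-\frac{\mathrm E[Y\mid\mathcal G]}{1-3\gamma}\Big)\Big]+\gamma+o(1).\tag{12}$$

**Step 7: the limit.** Use the notation of Lemma 1(b), with $t_r=\gamma$. For bounded $g$, summing over the positions of the elements of $B$ within their blocks contributes $(1+o(1))(N/M)^d$. Therefore
$$\mathrm E[Y\mid\mathcal G]\le(1+o(1))\sum_{B\in\mathcal B^*}\pi\exp\sum_{r\le J}\big(\theta_{B,r}\sqrt\gamma\,g_r-\tfrac12\theta_{B,r}^2\gamma\big).$$
Here $\theta_{B,r}\in[-q,1]$. For $r\le r(B)$ we have $\theta_{B,r}=1-o(1)$, and we replace this value by $1$.

The total weight is bounded, so these functions of $g$ are equicontinuous on compact sets. By the central limit theorem, we may replace $g$ by a standard Gaussian vector in (12). The sum becomes $\sum_B\pi\,\mathcal E(\theta_B)$, where $\theta_B$ is a step function equal to $1$ on $[0,r(B)\gamma)$.

Arrange the bases by increasing $r(B)$, and assign them consecutive intervals of length $2\pi/u'$. By (11), the interval of $B$ ends no later than $(r(B)+1)\gamma$. Delete the initial length $\gamma$ and shift the remaining intervals to the left by $\gamma$. The result is a profile. Since $\mathrm E\,\mathcal E(\theta_B)=1$, the deletion changes (12) by $O(\gamma)$. Thus
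$$\limsup\Psi_N(k)\le F_\epsilon\big(u'/(1-3\gamma)\big)+O(\gamma).$$
Concavity in (2) gives $F_\epsilon(u)\le F_\epsilon(tu)\le tF_\epsilon(u)$ for $t\ge1$, so $F_\epsilon$ is continuous. Letting $\gamma\to0$ proves the upper bound. □

### 4.4 Proof of Theorem 1: lower bound

Fix a profile, and consider the following experiment.

Each of $N$ scenarios has an independent uniform *position* in $[0,1]$. A scenario with position in $[s_{i-1}h,s_ih)$ is a *root of type $i$*. Independently for each root, every other scenario, at position $\xi$, is labelled

- *forced* with probability $\theta_i(\xi/h)^+$;
- *exempt* with probability $\theta_i(\xi/h)^-/q$;
- *ordinary* otherwise.

Let $p_f$ and $p_o$ be the overall probabilities of the labels forced and ordinary. Discard the forced scenarios. Let $N'$ be the number of ordinary scenarios, and let $k'$ be $k$ minus the number of forced ones. We use a root only if $0\le k'\le N'-d+1$.

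A *path* from the root is a sequence $0=n_0<n_1<\dots<n_{d-1}=k'+d-1$, which prescribes $d-1$ rounds. In round $j$, the $N'-n_{j-1}$ untreated ordinary scenarios receive fresh uniform marks. Paths from the same root with the same $n_1,\dots,n_{j-1}$ share these marks, and all other marks are independent. The $n_j-n_{j-1}-1$ scenarios with the smallest marks are discarded. The next one is kept, and its mark is called $t_j$.

A path thus discards $k$ scenarios in total. Its *value* is $p_f+p_o\big(1-\prod_{j\ge1}(1-t_j)\big)$, and it *succeeds* if its value exceeds $\epsilon$.

**Step 1: convex realization.** We show that $\Psi_N^\circ(k)\ge\Pr\{\text{some path succeeds}\}$. In this step $N$ is fixed.

Cut $[0,1]$ into $M$ equal cells. For each cell $a$, choose a smooth function $\chi_a$ with values in $[0,1]$, supported in $a$, and equal to $1$ on all but a fraction $1/M$ of $a$.

A scenario $\delta$ contains an independent uniform variable $\xi_{\mathbf a}$ for every word $\mathbf a$ of at most $d-1$ cells, with $\xi_\emptyset$ as its position. For each cell, it also contains an independent coin that determines its label relative to a root in that cell. The type is read from the left endpoint of the cell; if the cell has no type, the label is ordinary.

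Put $\tilde\xi_\emptyset=\xi_\emptyset$. For $\mathbf a=(a_1,\dots,a_j)$, put $\tilde\xi_{\mathbf a}=1$ if $\xi_{(a_1,\dots,a_{i-1})}\in a_i$ for some $i\le j$. Outside this exceptional case, let $\tilde\xi_{\mathbf a}$ be $0$, $1$ or $\xi_{\mathbf a}$, according as the label for $a_1$ is forced, exempt or ordinary. The constraint $\delta$ is
$$t_j\le f_{j,\delta}:=\sum_{|\mathbf a|=j}\tilde\xi_{\mathbf a}\prod_{i=1}^j\chi_{a_i}(t_{i-1}),\qquad j=0,\dots,d-1.$$

Change variables by $x_j=\sum_{i<j}(x_i+x_i^2)+\alpha_j(1-t_j)$. Minimize $\sum_jx_j$ over the box $\prod_j[0,C_j]$, where $C_j=2+\sum_{i<j}(C_i+C_i^2)$. The constraint reads
$$x_j\ge\sum_{i<j}(x_i+x_i^2)+\alpha_j(1-f_{j,\delta}).$$
Once $\alpha_0,\dots,\alpha_{j-1}$ are fixed, $f_{j,\delta}$ has first and second derivatives in $x_0,\dots,x_{j-1}$ that are bounded on the box, uniformly in $\delta$. For small $\alpha_j\in(0,1]$, the right-hand side is therefore convex and increasing.

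So the constraints are convex, and the top corner of the box satisfies all of them strictly. Each finite family of constraints has a least feasible point, which is its unique solution. It is given recursively by $t_j=\min_\delta f_{j,\delta}$.

As $M\to\infty$, the following holds with probability tending to one: for each word inspected, the $N$ sampled values lie in distinct cells at points where $\chi_a=1$, and all types are read correctly. The sample then reproduces the experiment.

Along a path, the exceptional case applies exactly to the root and to the scenarios already kept. Deleting the $k$ discarded scenarios therefore gives the solution with $t_0$ equal to the position of the root, and $t_1,\dots,t_{d-1}$ as above. It violates all $k$ of them, and its violation is at least the value of the path minus $d/M$.

Let the algorithm maximize $V$ over all removals of $k$ constraints that end up violated. Such a removal exists almost surely, namely that of the $k$ smallest positions. Letting $M\to\infty$ proves the assertion.

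**Step 2: one root.** Condition on the positions and labels. Call the labels *typical* if the numbers of forced and ordinary scenarios are within $\sqrt NL^{1/4}$ of $Np_f$ and $Np_o$. Assume this, and put $\epsilon^\circ=(\epsilon-p_f)/p_o$, which tends to $\epsilon$.

By the exponential representation of order statistics, along a path
$$-\sum_{j\ge1}\ln(1-t_j)=\sum_{l=1}^{m}\frac{E_l}{N'-l+1},\qquad m=k'+d-1,$$
where the $E_l$ are independent standard exponentials. Two paths that first differ at $n_i<n_i'$ share their first $n_i$ exponentials, and their remaining ones are independent. Each path succeeds with probability
$$p=\Pr\{\mathrm{Bin}(N',\epsilon^\circ)\le m-1\}=N^{-(d-1)+o(1)}.$$

Let $S_l$ be the centered partial sums, scaled so that $\operatorname{Var}S_m=1$. Then $v_l:=\operatorname{Var}S_l=\rho(l/N)+o(1)$, and success means $S_m>\zeta$ for a threshold $\zeta\sim z$.

Consider the $(\omega_{-\gamma}+o(1))N^{d-2}$ paths with $n_i\le(b_i-\gamma)N$ for all $i\le d-2$. For a small fixed $\gamma'>0$, call a success *regular* if $S_{n_i}\le(v_{n_i}+\gamma')\zeta$ for all $i\le d-2$. By (T2) applied to $\zeta S_m+\gamma'\zeta S_{n_i}$, an irregular success has probability $O(e^{-(1+\gamma'^2)\zeta^2/2})=o(p)$.

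Suppose that a path succeeds regularly. At most $N^{d-1-i}$ paths first differ from it at index $i$ with $n_i'>n_i$. By (T2), each of them succeeds with conditional probability at most
$$\exp\big(-(1-v_{n_i}-2\gamma')\zeta^2/2+o(1)\big)\le N^{-(d-1-i)-c_0},$$
because $\rho(b_i-\gamma)<i/(d-1)$ and $\gamma'$ is small.

Apply Bonferroni's inequality and let $\gamma\to0$. Some path from this root succeeds with probability at least $(1-o(1))\,\omega N^{d-2}p$.

**Step 3: all roots.** The breakpoints of the profile, multiplied by $h$, define finitely many blocks of positions. Condition on the block of each scenario, and suppose that the vector $g$ of Lemma 1(b) is bounded. The successes of different roots are then independent, and there are $(1+o(1))Nh(s_i-s_{i-1})$ roots of type $i$.

For such a root, let $T$ be the event that a scenario is forced, or is ordinary with an auxiliary uniform mark below $\epsilon^\circ$. This event has probability $\epsilon$, and conditional probability $\epsilon+(1-\epsilon)\theta_i+o(1)$ on each block. The average of $p$ over the labels is the conditional probability that at most $k+d-2$ of the other scenarios fall in $T$. Lemma 1(b) evaluates this probability.

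The label counts have conditional variance $O(N/L)$. By Bernstein's inequality, atypical labels therefore have probability at most $e^{-c_0L^{3/2}}=o(\bar\Phi(z))$.

By independence, (3), and the central limit theorem for $g$, the lower limit of the probability that some path succeeds is at least the expectation in (2). Taking the supremum over profiles gives $\liminf\Psi_N^\circ(k)\ge F_\epsilon(u)$.

Together with Section 4.3, this proves both limits whenever $u_N(k)\to u\in(0,\infty)$. Every such $u$ is attained by a suitable sequence $k_N$, by (T1). The uniform statement follows because $\Psi_N$ and $u_N$ are nondecreasing in $k$, while $F_\epsilon$ is continuous with limits $0$ and $1$ by Theorem 2. □

### 4.5 Proof of Theorem 2

For a profile, write $\lambda=\frac u2\sum_i(s_i-s_{i-1})\mathcal E(\theta_i)$.

(i) Take $\theta_i=1_{[0,s_i)}$ on ever finer and longer grids. In the limit, $\lambda=\frac u2\int_0^\infty e^{W_s-s/2}ds$. By Dufresne's identity [23], the integral has the law of $2/E$, where $E$ is a standard exponential. Finally,
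$$\mathrm Ee^{-u/E}=\int_0^\infty e^{-x-u/x}dx=2\sqrt uK_1(2\sqrt u).$$

(ii) Let $\tau$ be the first time at which $W_s-s/2$ reaches $\ln(1/u)$, so that $\Pr\{\tau<\infty\}=u$. By the Cameron–Martin formula, $\mathrm E[\mathcal E(\theta_i);\tau>s_i]=\Pr\{\tilde\tau>s_i\}$, where $\tilde\tau$ is the corresponding time for $W_s+s/2$. Hence
$$\mathrm E[1-e^{-\lambda}]\le u+\frac u2\sum_i(s_i-s_{i-1})\Pr\{\tilde\tau>s_i\}\le u+\frac u2\,\mathrm E\tilde\tau=u+u\ln\frac1u .$$

(iii) The event that $W_s\le s/2$ for all $s\ge\bar s$ has probability tending to one as $\bar s\to\infty$. Moreover, $\mathrm E[\mathcal E(\theta_i);W_{s_i}\le s_i/2]\le e^{-s_i/8}$. So the sum of the terms of $\lambda$ with $s_i>\bar s$ tends to zero in probability as $\bar s\to\infty$, uniformly over profiles and over $\epsilon$.

Drop these terms. Restricting the remaining $\theta_i$ to $[0,\bar s]$ can only increase $\mathrm E[1-e^{-\lambda}]$, by Jensen's inequality.

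For $s\in(s_{i-1},s_i]$, put $G_s=\int_0^{\bar s}\theta_i\,dW$. Then $\operatorname{Cov}(G_s,G_t)\ge\min(s,t)-q\bar s$. Add to all the $G_s$ one independent centered Gaussian variable of variance $q\bar s$. This multiplies $\lambda$ by an independent factor of mean one that tends to $1$ in $L^1$ as $\epsilon\to0$. The covariance now dominates that of $W$.

Kahane's inequality [24] states that the expectation of a convex function of $\int e^{G_s-\operatorname{Var}G_s/2}ds$ does not decrease when the covariance increases pointwise. So the modified $\mathrm E[1-e^{-\lambda}]$ is at most $F_0(u)$. Let $\epsilon\to0$, then $\bar s\to\infty$, and combine with (i).

It remains to check that $F_\epsilon$ is an increasing bijection. Continuity was shown in Section 4.3, and (i) and (ii) give the limits at $\infty$ and $0$. The truncation in (iii) shows that, for fixed $u$, the variables $\lambda$ are tight over all profiles. Since $F_\epsilon(u)>0$, there is an $a>0$ such that every nearly optimal profile has $\Pr\{a\le\lambda\le1/a\}\ge a$. It follows that $F_\epsilon(tu)>F_\epsilon(u)$ for $t>1$. □
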